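# A SHORT PROOF OF FINITE CONVERGENCE FOR THE MICHELOT–LEFEBVRE ALGORITHM WITH POLYHEDRAL GAUGES

Claude

*Autonomous unpublished manuscript*

Michelot and Lefebvre proved that their primal–dual algorithm for the Fermat–Weber problem stops after finitely many steps, from any admissible starting point, if the gauges are polyhedral and the set of optimal locations has an interior point. We give a short, self-contained proof of this theorem. An interior point yields one inequality, which both proves convergence and supplies an explicit linear function bounding the remaining dual error. One application of the separation theorem shows that this bound vanishes at some iterate.

*Key words*: Fermat–Weber problem, polyhedral gauges, partial inverse method, Douglas–Rachford algorithm, finite convergence.

## 1. Introduction

The Fermat–Weber problem asks for a location minimizing a weighted sum of distances to finitely many facilities. Michelot and Lefebvre [5] allow each distance to be measured by its own gauge, and solve the problem by Spingarn's partial inverse method [9]. Their main result [5, Theorem 4.1] is that the primal and dual iterates are eventually constant when the gauges are polyhedral and the optimal set has nonempty interior.

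The closest earlier work is the following:

- Spingarn [10] obtained finite convergence for strictly feasible systems of linear inequalities. His central lemma says that no linear function is strictly monotone along a convergent proximal sequence whose steps are orthogonal to the remaining errors.

- The proof in [5] quotes this lemma and the convergence theorem for the proximal point algorithm [8]. It builds a linear function from an existence theorem for pointed cones and the sum rule for normal cones. A separate argument, using uniqueness of the dual solution, treats the case where a primal iterate equals its limit. The same authors consider general polyhedral functions in [3].

- Bauschke, Dao, Noll and Phan [2, Theorem 3.7] simplify Spingarn's argument and extend it to the Douglas–Rachford algorithm for an affine subspace meeting the interior of a polyhedron. They twice use the theorem that the relative interiors of a convex cone and of its dual intersect: once for Spingarn's lemma, and once to build the linear function. They also need a projected normal cone to be closed and pointed, and they retain the separate case.

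- Liang, Fadili and Peyré [4] prove finite convergence under additional nondegeneracy and local smoothness assumptions. Peña, Vera and Zuluaga [6] give a more succinct treatment specialized to feasibility problems for a subspace and the nonnegative orthant.

Our proof keeps Spingarn's idea of opposing a linear function to an inequality on convex combinations of the iterates, and makes two changes. First, the linear function is explicit: it is the scalar product with $x^\infty-\bar x$, where $x^\infty$ is the primal limit and $\bar x$ is an interior optimal location. The inequality that justifies this choice also proves convergence. Second, a direct separation argument excludes even a linear function that is merely positive on the errors, with no assumption of strict monotonicity.

The theorems on cones, the calculus of normal cones, the uniqueness of the dual solution, the general convergence theorem and the case distinctions all become unnecessary. Beyond elementary facts on polytopes and projections, we use only the separation of two disjoint convex sets.

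The paper has four further parts:

- Section 2 recalls the problem and the algorithm.
- Section 3 derives the basic inequality and convergence.
- Section 4 proves finite convergence.
- Section 5 records which assumptions the argument uses.

## 2. Problem description and partial inverse method

Let $\mathscr A\subset\mathbb R^n$ consist of $m$ points, with weights $\omega_a>0$ scaled so that $\sum_a\omega_a=m$. The problem is
$$\underset{x\in\mathbb R^n}{\text{Minimize}}\quad\sum_{a\in\mathscr A}\omega_a\gamma_a(x-a),$$
and $\mathscr C$ denotes its solution set. Throughout, $\gamma_a$ is the gauge of a polytope $B_a$ having $0$ as an interior point. No symmetry is assumed. If $B_a^0$ is the polar polytope, then
$$\gamma_a(y)=\max\{(y,q):q\in B_a^0\},$$
and $\partial\gamma_a(y)$ is the face of $B_a^0$ on which this maximum is attained.

Give $H=(\mathbb R^n)^{\mathscr A}$ the scalar product $(u,v)=\sum_a\omega_a(u_a,v_a)$ and the associated norm $\|\cdot\|$. The subspaces
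$$A=\{(x,\dots,x):x\in\mathbb R^n\},\qquad B=\Big\{p\in H:\sum_a\omega_ap_a=0\Big\}$$
are orthogonal complements, with orthogonal projections $P_A$ and $P_B$. We identify $x\in\mathbb R^n$ with $(x,\dots,x)\in A$. Define
$$T(u)=\prod_a\partial\gamma_a(u_a-a),\qquad u\in H.$$
The description of $\partial\gamma_a$ by maximizers shows that:

- $T$ is monotone, that is, $(u-u',v-v')\ge0$ whenever $v\in T(u)$ and $v'\in T(u')$;
- the graph of $T$ is closed;
- only finitely many different sets occur as values $T(u)$.

The dual problem is to maximize $-\sum_a\omega_a(a,p_a)$ over those $p\in B$ with $p_a\in B_a^0$ for every $a$. For such $p$ and any $x\in\mathbb R^n$,
$$\sum_a\omega_a\gamma_a(x-a)\ge\sum_a\omega_a(x-a,p_a)=-\sum_a\omega_a(a,p_a),$$
with equality when $p\in T(x)$. Thus any $x\in A$ and $p\in B$ with $p\in T(x)$ solve the primal and dual problems.

The algorithm of [5] starts from arbitrary $x^0\in A$ and $p^0\in B$, and computes
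$$v_a^k=\operatorname{Proj}_{B_a^0}(x^k-a+p_a^k),\qquad u_a^k=x^k+p_a^k-v_a^k,$$
$$x^{k+1}=\frac1m\sum_b\omega_bu_b^k,\qquad p_a^{k+1}=v_a^k-\frac1m\sum_b\omega_bv_b^k.$$
(In [5], $u^k$ and $v^k$ are written $\hat x'^k$ and $\hat p'^k$.) The residual $u_a^k-a$ of the projection is normal to $B_a^0$ at $v_a^k$, which says that $v_a^k\in\partial\gamma_a(u_a^k-a)$. Hence
$$v^k\in T(u^k),\qquad u^k+v^k=x^k+p^k,\qquad x^{k+1}=P_Au^k,\qquad p^{k+1}=P_Bv^k.\tag{2.1}$$

Put $z^k=x^k+p^k$. For any $z=x+p$ with $x\in A$ and $p\in B$, (2.1) gives
$$\begin{aligned}z^k-z^{k+1}&=P_B(u^k-x)+P_A(v^k-p),\\ z^{k+1}-z&=P_A(u^k-x)+P_B(v^k-p).\end{aligned}\tag{2.2}$$
By orthogonality, $(P_Bu+P_Av,\,P_Au+P_Bv)=(u,v)$ for all $u,v\in H$. This is the identity underlying the partial inverse [9]. Consequently, for any finitely supported family of real numbers $\mu_k$,
$$\Big(\sum_k\mu_k(z^k-z^{k+1}),\ \sum_k\mu_k(z^{k+1}-z)\Big)=\sum_{j,k}\mu_j\mu_k\,(u^j-x,\,v^k-p).\tag{2.3}$$

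## 3. Convergence of the algorithm

In this section and the next, we assume that $\operatorname{int}(\mathscr C)\ne\emptyset$. The assumption enters only through the following lemma.

**Lemma 3.1.** *There exist $\bar x\in A$, $\bar p\in B$ and $\delta>0$ such that*
$$(u-\bar x,\,v-\bar p)\ge\delta\|v-\bar p\|\qquad\text{whenever }v\in T(u).\tag{3.1}$$

**Proof.** Each $\gamma_a(\cdot-a)$ is a maximum of finitely many affine functions, so it is locally affine outside a finite union of hyperplanes. Choose $\bar x\in\operatorname{int}(\mathscr C)$ outside all these hyperplanes, and let $\bar p_a$ be the gradient of $\gamma_a(\cdot-a)$ at $\bar x$. Since $\bar x$ is optimal, $\sum_a\omega_a\bar p_a=0$, so $\bar p\in B$.

For some $\delta>0$ we have $\bar p\in T(\bar x+h)$ for every $h\in H$ with $\|h\|\le\delta$. Monotonicity gives $(u-\bar x,v-\bar p)\ge(h,v-\bar p)$, and maximizing over $h$ gives (3.1). ∎

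The next proof adapts the classical use of an interior point for Fejér monotone sequences [1, Chapter 5].

**Lemma 3.2.** *The sequences $\{p^k\}$ and $\{v^k\}$ converge to $\bar p$. The sequences $\{x^k\}$ and $\{u^k\}$ have a common limit $x^\infty\in A$, and $\bar p\in T(x^\infty)$.*

**Proof.** Let $\bar z=\bar x+\bar p$. By (2.3) with a single term, and by (3.1),
$$\|z^k-\bar z\|^2-\|z^{k+1}-\bar z\|^2\ge2(z^k-z^{k+1},z^{k+1}-\bar z)=2(u^k-\bar x,v^k-\bar p)\ge2\delta\|v^k-\bar p\|.$$
Hence $\sum_k\|v^k-\bar p\|<\infty$. From (2.2),
$$x^k-x^{k+1}=P_A(v^k-\bar p),\qquad p^{k+1}-\bar p=P_B(v^k-\bar p).\tag{3.2}$$
Thus $\{x^k\}$ has a limit $x^\infty\in A$, both $v^k$ and $p^k$ tend to $\bar p$, and $u^k=x^k+p^k-v^k\to x^\infty$. Since the graph of $T$ is closed, $\bar p\in T(x^\infty)$. ∎

## 4. Finite convergence in the polyhedral case

We need two more lemmas. The inclusions in the first appear in [5, Lemma 4.2]. Here they follow from the pigeonhole principle.

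**Lemma 4.1.** *There exists $N$ such that $\bar p\in T(u^k)$ and $v^k\in T(x^\infty)$ for all $k\ge N$.*

**Proof.** Since $T$ has finitely many values, there is $N$ such that, for each $k\ge N$, the equality $T(u^j)=T(u^k)$ holds for infinitely many $j$. For these $j$ we have $v^j\in T(u^k)$ and $v^k\in T(u^j)$. Let $j\to\infty$ through them and use the closedness of the graph. ∎

The second lemma replaces Spingarn's result. Inequality (4.1) comes from his argument, as presented in [2, Lemmas 2.4 and 3.6]. The proof adapts the familiar way of showing by separation that a cone meets its dual. We use the following theorem [7, Theorems 11.1 and 11.3]: if $D$ and $E$ are disjoint nonempty convex subsets of a finite-dimensional Euclidean space, there is $g\ne0$ with $(g,e)\le(g,d)$ for all $e\in E$ and $d\in D$. Neither set has to be closed or open.

**Lemma 4.2.** *Let $\{z^k\}_{k\ge N}$ be any sequence in $H$ converging to a point $z$. Suppose that*
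$$\Big(\sum_k\mu_k(z^k-z^{k+1}),\ \sum_k\mu_k(z^{k+1}-z)\Big)\le0\tag{4.1}$$
*for every finitely supported nonnegative family $(\mu_k)_{k\ge N}$. Then for every $e\in H$ there is $k\ge N$ with $(e,z^{k+1}-z)\le0$.*

**Proof.** Consider the convex sets
$$D=\operatorname{conv}\{z^k-z^{k+1}:k\ge N\},\qquad E=\{e\in H:(e,z^{k+1}-z)>0\text{ for all }k\ge N\}.$$
They are disjoint, because a convex combination $\sum_k\mu_k(z^k-z^{k+1})$ lying in $E$ would make the left side of (4.1) positive.

Suppose that $E$ contains a point $e$, and choose $g\ne0$ such that
$$(g,e')\le(g,d)\qquad\text{for all }e'\in E,\ d\in D.\tag{4.2}$$
Taking $e'=\varepsilon e$ and letting $\varepsilon\downarrow0$ gives $(g,z^j-z^{j+1})\ge0$ for all $j\ge N$. Summing over $j>k$ gives $(g,z^{k+1}-z)\ge0$ for all $k\ge N$. Therefore $e+tg\in E$ for every $t>0$. But $(g,e+tg)\to+\infty$ as $t\to+\infty$, contrary to (4.2). So $E$ is empty. ∎

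**Theorem 4.1** (Michelot and Lefebvre [5]). *Suppose that the gauges are polyhedral and that $\operatorname{int}(\mathscr C)\ne\emptyset$. For every starting pair $x^0\in A$, $p^0\in B$, there are a primal solution $x^\infty$ and a dual solution $\bar p$ such that $x^k=x^\infty$ and $p^k=\bar p$ for all sufficiently large $k$.*

**Proof.** By Lemma 3.2, $z^k\to z^\infty=x^\infty+\bar p$, where $x^\infty$ and $\bar p$ are primal and dual solutions. Take $N$ from Lemma 4.1. For $j,k\ge N$, monotonicity applied to $\bar p\in T(u^j)$ and $v^k\in T(x^\infty)$ gives
$$(u^j-x^\infty,\,v^k-\bar p)\le0.$$
By (2.3), inequality (4.1) holds with $z=z^\infty$.

Let $e=x^\infty-\bar x\in A$. By (2.2), and by (3.1) applied to $v^j\in T(x^\infty)$,
$$(e,z^j-z^{j+1})=(x^\infty-\bar x,\,v^j-\bar p)\ge\delta\|v^j-\bar p\|\qquad(j\ge N).$$
Lemma 4.2 now provides $k\ge N$ such that
$$0\ge(e,z^{k+1}-z^\infty)=\sum_{j>k}(e,z^j-z^{j+1})\ge\delta\sum_{j>k}\|v^j-\bar p\|.$$
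Hence $v^j=\bar p$ for every $j>k$. By (3.2), $x^{j+1}=x^j$ and $p^{j+1}=\bar p$ for every $j>k$. ∎

**Remark 4.1.** The limit is in fact reached by step $N+1$, for any $N$ satisfying the conclusion of Lemma 4.1. Indeed, suppose that $k\ge N$ and $z^{k+2}=z^\infty$, and put $w=z^{k+1}-z^\infty$. With $\mu_k=1$, $\mu_{k+1}=t$ and all other weights zero, (4.1) reads
$$(z^k-z^{k+1},w)+t\|w\|^2\le0\qquad\text{for all }t>0.$$
Thus $w=0$, and descending induction proves the claim. This gives no a priori bound on $N$.

## 5. Concluding remarks

The assumption on the interior cannot simply be dropped: [5, Section 4] contains a planar example with the $l^1$-norm in which the limit is never reached.

The location problem was used only to obtain (2.1), the three listed properties of $T$, and a ball centered in $A$ on which $T$ contains a fixed $\bar p\in B$. The same proof therefore applies to any orthogonal complements $A$, $B$ in a finite-dimensional Euclidean space, and any monotone $T$ with closed graph and finitely many values, provided that $A$ meets $\operatorname{int}T^{-1}(\bar p)$ for some $\bar p\in B$. Under these assumptions, all sequences satisfying (2.1) are eventually constant.

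For example, one may take $\bar p=0$ and let $T$ be the normal cone operator of a polyhedron whose interior meets $A$. After a translation and the change of sign in [2, Lemma 2.17], this gives the case of [2, Theorem 3.7] in which the convex set is a polyhedron.

Extensions of this kind were already announced in [5], and the contribution here is the proof. Our comparison of proofs is with [2] and [5]. We rely on those two papers for the content of [10], and we have not examined the finite convergence proofs in [3], [4] and [6].
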